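# The Boundary Case of Random Matrix Contiguity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Wein [Wei16] showed by a second moment computation that a uniformly oriented spike of size $\lambda<1$ in a GOE matrix cannot be detected reliably. He set aside the case $\lambda=1$, where the second moment grows like $n^{1/4}$. How much of the impossibility result survives there?

In this note I show that at $\lambda=1$ every test errs with probability at least a constant times
$$\frac{n^{-1/48}}{\sqrt{\log n}},$$
and that a test using only the eigenvalues achieves this order. The result holds for the spherical prior, for the $\pm1$ prior, and for every bounded i.i.d. prior that satisfies two strict inequalities (Definition 2.2). If either inequality is reversed, the error is exponentially small. The equality cases remain open.

## 2 Spike Model

Let $W$ be an $n\times n$ GOE matrix with off-diagonal variance 1. We compare two laws:

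- $\mathbb P_n$: $Y=\lambda xx^\top+W/\sqrt n$, with $x$ drawn from a prior independently of $W$;
- $\mathbb Q_n$: $Y=W/\sqrt n$.

Their likelihood ratio is
$$L(Y)=\mathbb E_x\exp\Big(\frac{n\lambda}2x^\top Yx-\frac{n\lambda^2}4\|x\|^4\Big).$$

Under the *spherical prior*, $x$ is a uniform unit vector. Under an *i.i.d. prior*, $x=\xi/\sqrt n$, where the $\xi_i$ are independent with a fixed law $\pi$ of bounded support, mean 0 and variance 1.

Write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence. With $Z$ an independent standard Gaussian, put
$$\kappa=\mathbb E\xi_1^3,\qquad \Psi(r)=D(\sqrt r\,\xi_1+Z\,\|\,Z).$$
The function $\Psi$ is continuous and $\Psi(r)\le r/2$. The leading order of the divergence between the two matrix laws is known.

**Theorem 2.1** ([LM19]). *For an i.i.d. prior and fixed $\lambda>0$,*
$$\frac1nD(\mathbb P_n\|\mathbb Q_n)\to\phi(\lambda^2),\qquad\text{where }\ \phi(\beta)=\sup_{r\ge0}\Big(\Psi(r)-\frac{r^2}{4\beta}\Big).$$

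(In [LM19] the diagonal is not observed. Including it changes the divergence by $O(1)$.)

**Definition 2.2.** An i.i.d. prior is *regular* if $\Psi(r)<r^2/4$ for all $r>0$, and $\kappa^2<2$.

The second condition says that the first is nondegenerate at zero, because
$$\Psi(r)=\frac{r^2}4+\frac{\kappa^2-2}{12}r^3+O(r^4).\tag{1}$$
We verify (1) in Section 4.2. If either inequality in Definition 2.2 is reversed, then $\phi(1)>0$. In that case, at $\lambda=1$, the test $\log L>n\phi(1)/2$ has exponentially small error. This follows from Markov's inequality under $\mathbb Q_n$ and from concentration of $\log L$ under $\mathbb P_n$ (see the proof of Lemma 4.3).

The $\pm1$ prior is regular, since $\kappa=0$ and
$$2\Psi'(r)=e^{-r/2}\,\mathbb E[\sinh(\sqrt rZ)\tanh(\sqrt rZ)]<e^{-r/2}\,\mathbb E[\sqrt rZ\sinh(\sqrt rZ)]=r.$$
The remainder in (1) is uniform over laws supported in a fixed interval, so regularity is an open condition among such laws. In particular, regular priors can be skewed.

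## 3 Contiguity at the Threshold

Recall that $\mathbb P_n\triangleleft\mathbb Q_n$ (contiguity) means that events of vanishing $\mathbb Q_n$-probability have vanishing $\mathbb P_n$-probability. This fails at $\lambda=1$, and we measure by how much. Let $\Phi$ be the standard normal distribution function.

**Definition 3.1.** The *optimal error* is $\mathrm{err}_n=\inf_E\frac12\big(\mathbb Q_n(E)+\mathbb P_n(E^c)\big)$. The *separation* $\Delta(t)$ is defined by
$$\inf\{\mathbb P_n(E^c):\mathbb Q_n(E)\le\Phi(-t)\}=\Phi(t-\Delta(t)).$$

For example, the separation of $\mathcal N(s,1)$ from $\mathcal N(0,1)$ is the constant $s$, for $s\ge 0$. From now on,
$$\sigma=\sqrt{\tfrac16\log n}.$$

**Theorem 3.2** (main). *Let the prior be spherical, or i.i.d. and regular. Fix $A\ge0$ and suppose $|\lambda-1|\le An^{-1/3}$. Then, as $n\to\infty$:*

*(a) $\mathrm{err}_n\asymp n^{-1/48}/\sqrt{\log n}$, and a test based on the eigenvalues achieves this order.*

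*(b) $D(\mathbb P_n\|\mathbb Q_n)=\frac1{12}\log n+O(1)$.*

*(c) For fixed $b\ge0$, we have $\Delta(t)=\sigma+O(1/\sigma)$ uniformly for $-\sigma/2\le t\le\sigma+b$.*

*The constants depend only on the prior, $A$ and $b$.*

Part (c) gives the tradeoff between the two kinds of error. At false alarm probability $n^{-a}$, with $0<a<1/12$, the best miss probability is $n^{-(1/\sqrt{12}-\sqrt a)^2+o(1)}$.

One form of contiguity does survive. Let $\bar{\mathbb P}_n$ be the law of $OYO^\top$, where $Y\sim\mathbb P_n$ and $O$ is an independent Haar orthogonal matrix. This keeps the eigenvalues and erases the eigenvectors.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, $D(\mathbb P_n\|\bar{\mathbb P}_n)=O(1)$, and so $\mathbb P_n\triangleleft\bar{\mathbb P}_n$. Moreover, $(\log L+\sigma^2/2)/\sigma$ under $\mathbb Q_n$ and $(\log L-\sigma^2/2)/\sigma$ under $\mathbb P_n$ both converge in law to $\mathcal N(0,1)$.*

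The main step is to find how well the spike can be estimated.

**Theorem 3.4.** *Let the prior be i.i.d., let $x$ be the true spike, and let $x'$ be a sample from its posterior given $Y$.*

*(a) If the prior is regular and $|\lambda-1|\le An^{-1/3}$, then $\mathbb E(x\cdot x')^4=O(n^{-4/3})$ and $\mathbb E(x\cdot x')^2\asymp n^{-2/3}$.*

*(b) If $\kappa^2=2$ and $\lambda=1$, then $n^{4/3}\,\mathbb E(x\cdot x')^4\to\infty$.*

Strictly below the threshold, contiguity is studied in [MRZ15, Wei16, PWBM18]. In that regime El Alaoui, Krzakala and Jordan [EKJ20] found the limit law of $\log L$ for bounded i.i.d. priors.

At the threshold, the closest results concern two particular priors. For the spherical prior, central limit theorems for $\log L$ are proved in [Lan22, JKOP24]. For the $\pm1$ prior, $\log L$ under $\mathbb Q_n$ is essentially the critical Sherrington–Kirkpatrick free energy. Du and Huang [DH26] obtained its variance $\frac16\log n+O(1)$, its central limit theorem and the overlap scale $n^{-1/3}$, by a reweighted moment method. (I cite this preprint from memory; no proof below uses it.)

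A central limit theorem does not determine $\mathrm{err}_n$, which depends on deviations of $\log L$ of order $\log n$. To my knowledge, the rate in Theorem 3.2(a) is new for every prior, as is the treatment of general regular priors at the threshold.

## 4 Proof of Main Result

We will bound $\Delta$ from above using the divergence, and from below using the *negative* second moment of $L$. The following lemma supplies both bounds. It rests on Ehrhard's inequality [Ehr83]: for a Gaussian measure $\gamma$, the function $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets. Related uses for convex functions appear in [PV18, Che23].

**Lemma 4.1.** *Let $\lambda>0$, and let $x$ have any bounded prior that is not concentrated at 0. There is an increasing convex function $\psi$ such that $\log L=\psi(G)$, where $G\sim\mathcal N(0,1)$ under $\mathbb Q_n$. Furthermore:*

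*(i) $\mathbb P_n(G\le t)=\Phi(t-\Delta(t))$, and $\Delta$ is nonnegative and nondecreasing.*

*(ii) $\mathbb E_{\mathbb P_n}\Delta(G)\le\sqrt{2D(\mathbb P_n\|\mathbb Q_n)}$.*

*(iii) If $s>0$ and $\mathbb E_{\mathbb Q_n}L^{-2}\ge e^{3s^2}$, then $\mathbb P_n(G\le t)\le\Phi(t-s)+e^{-3s^2/2}$ for all $t\le s$.*

*Proof.* The function $\log L$ is convex, real analytic and nonconstant. It is therefore unbounded above, and its law has no atoms. By Ehrhard's inequality, $u\mapsto\Phi^{-1}(\mathbb Q_n(\log L\le u))$ is a concave increasing bijection from $(\inf\log L,\infty)$ onto $\mathbb R$. Let $\psi$ be its inverse and put $G=\psi^{-1}(\log L)$. Under $\mathbb P_n$, the density of $G$ is $e^\psi\Phi'$.

(i) The formula and the inequality $\Delta\ge0$ follow from the Neyman–Pearson lemma. Fix $t$, and put $d=\Delta(t)$ and $F(u)=\mathbb P_n(G\le u)-\Phi(u-d)$. Then $F$ vanishes at $t$ and at $\pm\infty$. Its derivative has the sign of the convex function $\psi(u)-du+d^2/2$.

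Suppose $F(u)>0$ for some $u>t$. Then this convex function is positive at some $v\in(t,u)$ and negative somewhere to the right of $u$. It is thus positive on all of $(-\infty,v]$, which forces $F(t)>0$, a contradiction. So $F(u)\le0$, that is, $\Delta(u)\ge d$.

(ii) By (i), $G-\Delta(G)$ is standard normal under $\mathbb P_n$. Hence $\mathbb E_{\mathbb P_n}\Delta(G)=\mathbb E_{\mathbb P_n}G$. The variational formula for divergence gives $a\,\mathbb E_{\mathbb P_n}G\le D(\mathbb P_n\|\mathbb Q_n)+a^2/2$ for every $a$. Optimize over $a$.

(iii) Let $u\mapsto au+a_0$ be a supporting line of $\psi$ at a point $v\le s$. Here $a\ge0$, and
$$1=\mathbb E_{\mathbb Q_n}L\ge e^{a_0+a^2/2},\qquad e^{3s^2}\le\mathbb E_{\mathbb Q_n}L^{-2}\le e^{-2a_0+2a^2}.$$
If $a\ge s$, the first inequality gives $\psi(v)\le av-a^2/2\le sv-s^2/2$. If $a\le s$, the second gives $\psi(v)\le a^2+av-3s^2/2$, which is largest at $a=0$ or $a=s$. In both cases,
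$$e^{\psi(v)}\le e^{sv-s^2/2}+e^{-3s^2/2}.$$
Integrate against $\Phi'(v)$ over $v\le t$. ☐

### 4.1 The Negative Second Moment

**Lemma 4.2.** *For the spherical prior and $\lambda=1+O(n^{-1/3})$, we have $\mathbb E_{\mathbb Q_n}L^{-2}\ge c\sqrt n$ for large $n$.*

*Proof.* Let $\mu_1>\mu_2>\cdots$ be the eigenvalues of $Y$. For $z>\mu_1$, let $X$ be a centered Gaussian vector with covariance $(n\lambda(z-Y))^{-1}$. In polar coordinates, the density of $\|X\|^2$ at 1 is
$$\frac{(n\lambda/2)^{n/2}}{\Gamma(n/2)}\det(z-Y)^{1/2}\,e^{-n\lambda z/2+n\lambda^2/4}\,L(Y).$$
In the eigenbasis of $Y$, the density of $X_1^2+X_2^2$ is at most $\frac{n\lambda}2\sqrt{(z-\mu_1)(z-\mu_2)}$. The other coordinates are independent of these two, so the same bound holds for the density of $\|X\|^2$. Stirling's formula now gives
$$L(Y)^{-2}\ge\frac cn\,\lambda^ne^{n-n\lambda z+n\lambda^2/2}\,\frac{\det(z-Y)}{(z-\mu_2)^2}.\tag{2}$$

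To average the determinant we regard $z$ as an extra eigenvalue, as in [Fyo04]. The ordered eigenvalues of an $m\times m$ GOE matrix with off-diagonal variance $1/n$ have density $Z_m^{-1}\prod_{i<j}(\mu_i-\mu_j)\,e^{-n\sum_i\mu_i^2/4}$. Mehta's integral gives
$$\frac{Z_{n+1}}{Z_n}=\sqrt2\,\Big(\frac2n\Big)^{(n+1)/2}\Gamma\Big(\frac{n+1}2\Big)\asymp n^{-1/2}e^{-n/2}.$$
For $m=n+1$, the three largest eigenvalues are tight at scale $n^{-2/3}$ around 2 [RRV11, Theorem 1.1]. Choose $B$ so that all three lie in $I=[2-Bn^{-2/3},\,2+Bn^{-2/3}]$ with probability at least $1/2$. Then
$$\int_Ie^{-nz^2/4}\,\mathbb E_{\mathbb Q_n}\big[\det(z-Y)\,\mathbf 1\{z>\mu_1,\ \mu_2\in I\}\big]\,dz\ \ge\ \frac{Z_{n+1}}{2Z_n}.$$
Average (2) over $z\in I$, using $z-\mu_2\le|I|$ on this event. We obtain
$$\mathbb E_{\mathbb Q_n}L^{-2}\ge c\,|I|^{-3}n^{-3/2}\exp\big(n\min_If\big),$$
where
$$\begin{aligned}f(z)&=\tfrac12+\log\lambda-\lambda z+\tfrac12\lambda^2+\tfrac14z^2\\&=\big[\log\lambda+(1-\lambda)+\tfrac12(1-\lambda)^2\big]+(1-\lambda)(z-2)+\tfrac14(z-2)^2.\end{aligned}$$
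Each of the last three terms is $O(1/n)$ on $I$, and $|I|^{-3}\asymp n^2$. ☐

### 4.2 The Overlap

In this subsection and the next, the prior is i.i.d. and $\beta=\lambda^2$. Besides $Y$, we reveal the vector $\sqrt h\,\xi+Z$, where $Z\sim\mathcal N(0,I_n)$ is independent. The original model is $h=0$.

Let $\langle\cdot\rangle$ denote the average over independent posterior samples (replicas) $\xi^1,\xi^2,\dots$, and let $\nu=\mathbb E\langle\cdot\rangle$. By Bayes' rule, the true spike can stand in for one replica. Put $x^a=\xi^a/\sqrt n$ and $R_{ab}=x^a\cdot x^b$, and define
$$M_k=\nu(R_{12}^k),\qquad m_k=\nu(|R_{12}|^k),\qquad N_k=\nu(R_{12}^{k-1}R_{13}R_{23}).$$
With $T_k=\langle(x^1)^{\otimes k}\rangle$, we have $M_k=\mathbb E\|T_k\|^2\ge0$.

We use one standard differentiation formula. Suppose that we add to some given data an observation of $\sqrt\tau\,\theta(\xi)$ in fresh standard Gaussian noise, where $\theta$ is bounded. Let $\nu_\tau$ be the resulting average, and put $K_{ab}=\theta(\xi^a)\cdot\theta(\xi^b)$. For a bounded function $f$ of $p$ replicas,
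$$\frac d{d\tau}\nu_\tau(f)=\nu_\tau(fH_p),\qquad H_p=\sum_{a<b\le p}K_{ab}-(p-1)\sum_{a\le p}K_{a,p+1}+\binom p2K_{p+1,p+2}.\tag{3}$$
To see this, let $\ell(\xi)=\exp(\theta\cdot B_\tau-\tau\|\theta\|^2/2)$ for an independent Brownian motion $B$. Then $\nu_\tau(f)=\mathbb E\big[\langle\ell\rangle_0^{1-p}\langle f\prod_{a\le p}\ell(\xi^a)\rangle_0\big]$, and Itô's formula gives (3). It also shows that $\mathbb E[\langle\ell\rangle_0\log\langle\ell\rangle_0]$ has derivative $\frac12\nu_\tau(K_{12})$.

Varying $\beta$ corresponds to $K_{ab}=nR_{ab}^2/2$, and varying $h$ to $K_{ab}=nR_{ab}$. We record three consequences.

First, at $h=0$,
$$D(\mathbb P_n\|\mathbb Q_n)=\frac n4\int_0^{\lambda^2}M_2\,d\beta.\tag{4}$$

Second, $\langle R_{12}^kH_2\rangle=\|\langle(x^1)^{\otimes k}\otimes\theta(\xi^1)\rangle-T_k\otimes\langle\theta\rangle\|^2$. So every $M_k$ is nondecreasing in both $\beta$ and $h$, and
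$$\partial_hM_3=n\,\mathbb E\|T_4-T_3\otimes T_1\|^2.\tag{5}$$

Third, Grönwall's inequality shows that for $f\ge0$,
$$\nu_\tau(f)\le\exp\big(C_p\|K_{12}\|_\infty|\tau-\tau'|\big)\,\nu_{\tau'}(f).\tag{6}$$

We begin by excluding overlaps of constant size.

**Lemma 4.3.** *Let the prior be regular and fix $\eta>0$. There is $c>0$ such that, for large $n$, $\nu(|R_{12}|>\eta)\le e^{-cn}$ whenever $|\beta-1|+h\le c$.*

*Proof.* By (6), it suffices to treat $\beta=1$ and $h=0$.

For each $r_0>0$, regularity and $\Psi(r)\le r/2$ give $\sup_{r\ge r_0}\Psi(r)/r^2<1/4$. Hence $\phi(\beta')\le r_0^2(1-1/\beta')/4$ for all $\beta'>1$ close enough to 1. We may therefore fix $\delta>0$ with $\phi((1+\delta)^2)\le\delta\eta^2/16$.

Let $L$ be the likelihood ratio at $\lambda=1$, and let $Y=xx^\top+W/\sqrt n$. Then
$$\big\langle e^{n\delta(x\cdot x^1)^2/2}\big\rangle=\frac{L(Y+\delta xx^\top)}{L(Y)}.$$
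The matrix $Y+\delta xx^\top$ follows the model with spike size $1+\delta$. By the variational formula and Theorem 2.1,
$$\mathbb E\log L(Y+\delta xx^\top)\le n\delta\eta^2/16+o(n).$$
This logarithm is $O(\sqrt n)$-Lipschitz in the entries of $W$, and it changes by $O(1)$ when one $\xi_i$ changes. By Gaussian concentration and the bounded differences inequality, it is at most $n\delta\eta^2/8$ outside an exponentially unlikely event.

Also $\mathbb P_n(L\le e^{-n\delta\eta^2/8})\le e^{-n\delta\eta^2/8}$. Outside these two events, Markov's inequality bounds the posterior probability of $|x\cdot x^1|>\eta$ by $e^{-n\delta\eta^2/4}$. ☐

Next we apply Talagrand's cavity method [Tal11]. We proceed as in [EKJ20], but keep the second-order terms because the linear term cancels at $\beta=1$.

**Lemma 4.4.** *For any i.i.d. prior, let $\beta\le2$, $h\le1$ and $\omega=h+1/n$. For $k=1,2,3$,*
$$(1-\beta)M_k+\beta^2\Big(N_k-\frac{\kappa^2}2M_{k+1}\Big)=\frac{k-1}nM_{k-2}+O(\mathcal E),\qquad\mathcal E=m_{k+2}+\omega m_{k-1}+\omega^2.$$
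*The first term on the right is absent when $k=1$.*

*Proof.* Write $\varepsilon_a=\xi_n^a$ and $S_{ab}=R_{ab}-\varepsilon_a\varepsilon_b/n$. Multiply the signal in every observation involving $\xi_n$ by $\sqrt\tau$. Then $\nu_1=\nu$, and (3) holds with
$$K_{ab}=(\beta S_{ab}+h)\,\varepsilon_a\varepsilon_b+\frac\beta{2n}\varepsilon_a^2\varepsilon_b^2=\beta S_{ab}\varepsilon_a\varepsilon_b+O(\omega).$$
Under $\nu_0$, the $\varepsilon_a$ are i.i.d. with law $\pi$ and are independent of all the $S_{ab}$.

Since $K_{ab}$ is bounded, (6) and Hölder's inequality show that a product of $j$ factors $|S_{ab}|$ has $\nu_\tau$-mean $O(m_j+n^{-j})$, uniformly for $\tau\in[0,1]$. Thus the following all have mean $O(\mathcal E)$:

- a product of at least $k+2$ such factors;
- $\omega$ times a product of at least $k-1$ such factors;
- any term of size $O(\omega^2)$.

Each $\tau$-derivative contributes a factor $H_p$, which is bounded by a sum of terms $C(|S_{ab}|+\omega)$.

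By symmetry among the coordinates,
$$M_k=\nu_1(\varepsilon_1\varepsilon_2R_{12}^{k-1})=\nu_1(\varepsilon_1\varepsilon_2S_{12}^{k-1})+\frac{k-1}n\,\nu_1(\varepsilon_1^2\varepsilon_2^2S_{12}^{k-2})+O(n^{-2}).$$
In the second term we pass to $\nu_0$, average out $\varepsilon_1^2\varepsilon_2^2$, and return to $\nu_1$. This gives $\frac{k-1}nM_{k-2}+O(\mathcal E)$.

For the first term, put $f=\varepsilon_1\varepsilon_2S_{12}^{k-1}$. Taylor's formula gives
$$\nu_1(f)=\nu_0(f)+\nu_0(fH_2)+\tfrac12\nu_0(fH_2H_4)+O(\mathcal E),$$
where $H_2=K_{12}-K_{13}-K_{23}+K_{34}$. A monomial has $\nu_0$-mean zero if some $\varepsilon_a$ appears in it exactly once. Hence $\nu_0(f)=0$ and $\nu_0(fH_2)=\beta\nu_0(S_{12}^k)+O(\mathcal E)$.

In $fH_2H_4$, replace each $K_{ab}$ by $\beta S_{ab}\varepsilon_a\varepsilon_b$, at cost $O(\mathcal E)$. The products that survive averaging are $K_{12}K_{12}$, with coefficient $1$, and $K_{13}K_{23}$ and $K_{23}K_{13}$, each with coefficient $-1$. Therefore
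$$\nu_1(f)=\beta\nu_0(S_{12}^k)+\beta^2\,\nu_0\Big(\frac{\kappa^2}2S_{12}^{k+1}-S_{12}^{k-1}S_{13}S_{23}\Big)+O(\mathcal E).$$

It remains to replace $\nu_0$ by $\nu_1$, and $S$ by $R$. For the terms of degree $k+1$, the first $\tau$-derivative is already $O(\mathcal E)$. For $S_{12}^k$, the first derivative at 0 vanishes, because each $K_{ab}$ averages over the $\varepsilon$'s to the same constant $\beta/(2n)$. Its second derivative is $O(\mathcal E)$. Finally, replacing $S$ by $R$ costs $O(\mathcal E)$. ☐

The same Taylor expansion for the scalar channel, where $K_{ab}=\varepsilon_a\varepsilon_b$, gives $2\Psi'(r)=r+(\kappa^2/2-1)r^2+O(r^3)$. This proves (1).

If the overlaps were constant under the posterior, we would have $N_3=M_4$. Lemma 4.4 would then bound $M_4$ whenever $\kappa^2<2$. The next lemma shows that if $N_3$ falls short of $M_4$, then $M_3$ must grow rapidly with $h$. The idea of using side information to decorrelate a posterior appears in [Mon08].

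**Lemma 4.5.** *For every $\eta>0$,*
$$N_3\ge(1-\eta)M_4-\frac{1+\eta^{-1}}n\,\partial_hM_3.$$

*Proof.* Define $U_{ijkl}=(T_3)_{ijk}(T_1)_l$ and $V_{ijkl}=(T_3)_{ijl}(T_1)_k$. Since $T_4$ is symmetric, $U$ and $V$ lie at the same distance $d$ from it. By Jensen's inequality,
$$\langle R_{12}^2R_{13}R_{23}\rangle=\sum_{i,j}\Big\langle\Big(\sum_k(T_3)_{ijk}\,x^1_k\Big)^2\Big\rangle\ge\sum_{i,j}\Big(\sum_k(T_3)_{ijk}(T_1)_k\Big)^2=U\cdot V.$$
Moreover,
$$U\cdot V\ge\|T_4\|^2-2d\|T_4\|-d^2\ge(1-\eta)\|T_4\|^2-(1+\eta^{-1})d^2.$$
Take expectations and use (5). ☐

### 4.3 Proof of Theorem 3.4

(a) Take $\beta=\beta_*:=(1+An^{-1/3})^2$ and $0\le h\le2n^{-2/3}$. Lemma 4.4 with $k=3$ gives
$$N_3-\frac{\kappa^2}2M_4\le C_1\big(m_5+n^{-1/3}m_3+n^{-2/3}m_2+n^{-1}m_1+n^{-4/3}\big).$$
For any fixed $\eta>0$, each of the first four terms in parentheses is at most $\eta M_4+C_\eta n^{-4/3}$. For $m_5$ this follows from Lemma 4.3, and for the others from Young's inequality.

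Since $\kappa^2<2$, we can choose $\eta$ with $(1+4C_1)\eta<1-\kappa^2/2$. Lemma 4.5 then yields
$$M_4\le C_2\big(n^{-4/3}+n^{-1}\partial_hM_3\big).$$
For $v\in[0,2]$, let $y(v)$ be the value of $nM_3$ at $h=vn^{-2/3}$. This function is nonnegative and nondecreasing, and
$$y^{4/3}\le n^{4/3}M_4\le C_2(1+y').\tag{7}$$

A solution of (7) that is too large at $v=1$ would blow up before $v=2$. Indeed, suppose $y(1)^{4/3}\ge2C_2$. Then $y'\ge y^{4/3}/(2C_2)$ on $[1,2]$, and integrating gives $3y(1)^{-1/3}\ge1/(2C_2)$. So in every case $y(1)=O(1)$.

Now integrate the second inequality of (7) over $[0,1]$. Since $M_4$ is nondecreasing in $h$ and $\beta$, we get
$$M_4=O(n^{-4/3})\quad\text{at }h=0,\text{ uniformly for }0\le\beta\le\beta_*.\tag{8}$$

From here on $h=0$. By (8) and Lemma 4.4 with $k=2$,
$$\Big|(1-\beta)M_2-\frac1n\Big|\le C(m_3+n^{-4/3}),\qquad m_3\le\sqrt{M_2M_4}\le Cn^{-2/3}\sqrt{M_2}.\tag{9}$$
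When $|1-\beta|=O(n^{-1/3})$, this forces $M_2\ge cn^{-2/3}$. The matching upper bound follows from (8).

(b) Suppose $\kappa^2=2$, $\beta=1$, and $M_4=O(n^{-4/3})$ along a subsequence. Lemma 4.4 with $k=1$ gives
$$\nu\big((R_{12}-R_{13})^2\big)=2(M_2-N_1)=O(1/n).$$
By Cauchy–Schwarz,
$$N_2-M_3=\nu\big(R_{12}R_{13}(R_{23}-R_{12})\big)+\nu\big(R_{12}^2(R_{13}-R_{12})\big)=O(n^{-7/6}).$$
But Lemma 4.4 with $k=2$ gives $N_2-M_3=1/n+O(n^{-4/3})$, a contradiction. ☐

### 4.4 Proof of Theorem 3.2

We prove the statements for both $\mathbb P_n$ and $\bar{\mathbb P}_n$. The latter is the spike model with spike $Ox$, so Lemma 4.1 applies to it.

*Upper bound on the divergence.* Let the prior be regular, and let $\beta=1-\delta$ with $n^{-1/3}\le\delta\le1$. By (8), $m_3=O(1/n)$, so (9) gives $M_2\le C/(n\delta)$. Substituting this back into (9), we get
$$nM_2\le\frac1\delta+Cn^{-1/6}\delta^{-3/2}.$$
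The remaining values of $\beta\le\beta_*$ form an interval of length $O(n^{-1/3})$, on which $nM_2=O(n^{1/3})$. So (4) gives
$$D(\mathbb P_n\|\mathbb Q_n)\le\tfrac1{12}\log n+O(1)=\tfrac12\sigma^2+O(1).\tag{10}$$

The likelihood ratio of $\bar{\mathbb P}_n$ to $\mathbb Q_n$ is invariant under orthogonal conjugation. It therefore has the same law under $\mathbb P_n$ and $\bar{\mathbb P}_n$, and
$$D(\mathbb P_n\|\mathbb Q_n)=D(\mathbb P_n\|\bar{\mathbb P}_n)+D(\bar{\mathbb P}_n\|\mathbb Q_n).\tag{11}$$
Thus (10) also holds for $\bar{\mathbb P}_n$. Rotating the $\pm1$ prior gives the spherical prior, so (10) holds for that prior too.

*Lower bound on the separation.* Put $t_0=-\sigma/2$ and $\lambda_0=1-(A+1)n^{-1/3}$. Let $G_0$ be the variable of Lemma 4.1 for the spherical prior with spike size $\lambda_0$. The set $\mathcal B=\{G_0\le t_0\}$ is a sublevel set of the corresponding likelihood ratio. It is convex and invariant under conjugation.

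It follows that $p(u)=\Pr(u\,ww^\top+W/\sqrt n\in\mathcal B)$ does not depend on the unit vector $w$. By Ehrhard's inequality, $\Phi^{-1}\circ p$ is concave. Lemma 4.1(i) gives $p(\lambda_0)\le p(0)$, so $p(u)\le p(\lambda_0)$ for all $u\ge\lambda_0$.

Since $e^{3\sigma^2}=\sqrt n$, Lemma 4.2 lets us apply Lemma 4.1(iii) to $G_0$ with $s=\sigma-C/\sigma$. By Hoeffding's inequality, $\lambda\|x\|^2\ge\lambda_0$ except with probability $e^{-cn^{1/3}}$. Consequently, for large $n$,
$$\mathbb P_n(\mathcal B)=\bar{\mathbb P}_n(\mathcal B)\le\Phi(t_0-s)+e^{-3s^2/2}+e^{-cn^{1/3}}\le2\Phi(t_0-s)\le\Phi(t_0-s_1),$$
where $s_1=\sigma-C'/\sigma$. The middle step uses $\Phi(t_0-s)=n^{-3/16+o(1)}$ and $e^{-3s^2/2}=O(n^{-1/4})$.

As $\mathbb Q_n(\mathcal B^c)=\Phi(-t_0)$, this says that $\Delta(t_0)\ge s_1$. By monotonicity,
$$\Delta(t)\ge s_1\quad\text{for all }t\ge t_0.\tag{12}$$

*Conclusion.* Let $t_0\le t\le\sigma+b$. Lemma 4.1(i)–(ii) and (12) give
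$$\sqrt{2D(\mathbb P_n\|\mathbb Q_n)}\ \ge\ s_1\,\mathbb P_n(G>t_0)+(\Delta(t)-s_1)\,\mathbb P_n(G>t).$$
For large $n$, (12) also gives $\mathbb P_n(G>t_0)\ge1-\Phi(-\sigma)$ and $\mathbb P_n(G>t)\ge\Phi(-b-1)$. The first term on the right is therefore $\sigma-O(1/\sigma)$, and the second is nonnegative. By (10), the left side is at most $\sigma+O(1/\sigma)$. This proves (b) and (c), and the same argument applies to $\bar{\mathbb P}_n$.

By the Neyman–Pearson lemma,
$$\mathrm{err}_n=\inf_t\tfrac12\big(\Phi(-t)+\mathbb P_n(G\le t)\big).$$
One summand decreases in $t$ and the other increases. At $t=\sigma/2$, part (c) shows that both are of order
$$\sigma^{-1}e^{-\sigma^2/8}\asymp\frac{n^{-1/48}}{\sqrt{\log n}}.$$
Hence the infimum has this order too.

Finally, the optimal test for $\bar{\mathbb P}_n$ depends only on the eigenvalues, so it has the same error when applied to $\mathbb P_n$. This completes (a). ☐

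### 4.5 Proof of Corollary 3.3

Part (b) holds for both $\mathbb P_n$ and $\bar{\mathbb P}_n$, so (11) gives $D(\mathbb P_n\|\bar{\mathbb P}_n)=O(1)$. Contiguity follows from the standard inequality
$$\mathbb P_n(E)\log\frac1{\bar{\mathbb P}_n(E)}\le D(\mathbb P_n\|\bar{\mathbb P}_n)+\log2.$$

Under $\mathbb Q_n$, the variable $G$ is standard normal. Under $\mathbb P_n$, part (c) shows that $G-\sigma$ is asymptotically standard normal. Fix $u$ and $\eta>0$. For $J=(t,t+\eta]$, we have
$$\psi(t)\le\log\frac{\mathbb P_n(G\in J)}{\mathbb Q_n(G\in J)}\le\psi(t+\eta).$$
By (c), the middle expression is $-\sigma^2/2+\sigma(u+\eta)+o(\sigma)$ when $t=u$. When $t=\sigma+u$, it is $\sigma^2/2+\sigma u+o(\sigma)$. Since $u$ and $\eta$ are arbitrary,
$$\frac{\psi(u)+\sigma^2/2}\sigma\to u,\qquad\frac{\psi(\sigma+u)-\sigma^2/2}\sigma\to u.$$
Both limit laws follow, because $\log L=\psi(G)$ and $\psi$ is increasing. ☐
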